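# Adaptive cubic regularisation with a relative termination rule: worst-case Hessian-vector product complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order algorithm ARC$_{(S)}$ of Cartis, Gould & Toint (*Math. Programming* **130**, 2011) drives the gradient below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations, whichever solver is used to meet its conditions on the step. We determine the cost of the best such solver when the model uses the exact Hessian, accessed only through products with vectors at the iterates. We assume exact arithmetic, regularisation weights bounded away from zero, and objectives that are bounded below and have Lipschitz continuous gradients and Hessians.

In the worst case, every deterministic implementation needs $\Omega(\epsilon^{-9/4})$ products, and every randomised one needs $\Omega(\epsilon^{-2})$. The examples have dimension $n$ polynomial in $1/\epsilon$, and a Hessian Lipschitz constant determined by the algorithm's initial and minimal weights. We also give implementations that use $\mathcal O(\epsilon^{-9/4})$ and, in expectation, $\mathcal O(\epsilon^{-2}\log(n/\epsilon))$ products. In this setting, therefore, no subproblem solver gives ARC$_{(S)}$ a better order than steepest descent. The lower bounds extend to all relative tolerances that vanish as a power of the step or of the gradient.

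## 1 Introduction

The Adaptive Regularisation using Cubics (ARC) framework [5, 6] minimizes a smooth function $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$. At each iterate $x_k$ it approximately minimizes the model

$$m_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks+\tfrac13\sigma_k\|s\|^3. \tag{1.1}$$

Here $g_k=g(x_k)$, the norm is Euclidean, and we take $H_k=H(x_k)$ throughout. The variant ARC$_{(S)}$ asks that the step $s_k$ satisfy three scalar conditions and the termination rule

$$\textbf{TC.s}\qquad \|\nabla m_k(s_k)\|\le\kappa_\theta\min(1,\|s_k\|)\,\|g_k\|,\qquad \kappa_\theta\in(0,1). \tag{1.2}$$

It then reaches $\|g_k\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [6, Corollary 5.3]. This order is sharp for ARC [7] and, in high dimension, optimal among all methods [4].

Inexact steps are intended for large problems, however, where the main expense is often the products $H_kv$ made by the inner solver. Each costs about as much as a gradient. The analysis in [6] deliberately leaves this solver unspecified, and Carmon and Duchi [3, §1.2] point out that how to meet its conditions with a scalable solver is left open. Using different conditions, they obtain a randomised cubic regularisation method that needs $\mathcal O(\epsilon^{-7/4}\log(n/\epsilon))$ products. The same exponent is achieved by Newton-CG [16] and by restarted acceleration [13], and it is now known to be optimal for first-order methods (see [17, 18] and the references therein). Bounds for Krylov solvers under residual-based rules are given in [8, 11], but they depend on the conditioning of the subproblems or on $n$.

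In this paper, we settle the question for the original conditions. We allow any solver, with unlimited memory across iterations, that accesses second derivatives only through products at the iterates. For objectives that are bounded below and have bounded, Lipschitz continuous Hessians, the worst-case number of products made by the best implementation of ARC$_{(S)}$ is as follows.

| Implementation | Lower bound | Upper bound |
|---|---|---|
| deterministic | $\Omega(\epsilon^{-9/4})$ (Theorem 4.2) | $\mathcal O(\epsilon^{-9/4})$ (Theorem 5.4) |
| randomised | $\Omega(\epsilon^{-2})$ (Theorem 4.5) | $\mathcal O(\epsilon^{-2}\log(n/\epsilon))$ expected (Theorem 5.5) |

The lower bounds use dimensions polynomial in $1/\epsilon$, and require the Hessian's Lipschitz constant to exceed a threshold that depends only on the initial and minimal weights. The upper bounds count products in exact arithmetic, and their solvers use $\epsilon$ and the constants of the problem class.

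More generally, suppose the relative tolerance is proportional to $\|s_k\|^{\alpha_1}\|g_k\|^{\alpha_2}$, with $\nu=\alpha_1/2+\alpha_2>0$. The two lower bounds then become $\Omega(\epsilon^{-7/4-\nu})$ and $\Omega(\epsilon^{-7/4-\nu/2})$. Thus, in this setting, none of these standard rules for fast local convergence is compatible with the exponent $7/4$.

The exponents have an informal explanation. When $\|g_k\|\approx\epsilon$ and the subproblem is close to the hard case, TC.s asks for an eigenvector with residual of order $\epsilon$. After $t$ products, the attainable residual is about $t^{-2}$ at the left end of the spectrum, but only $\epsilon^{1/4}/t$ at distance $\epsilon^{1/2}$ from it. A deterministic solver can be prevented from finding the left end. This suggests $\epsilon^{-1/2}$ and $\epsilon^{-3/4}$ products per iteration, respectively. The proofs must also exclude approximate saddle points of the model, which the step conditions allow, and must make the difficulty recur whatever steps are chosen.

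The closest earlier lower bounds are of two kinds. Carmon and Duchi [2, §4] bound the error in the model value for a single subproblem, and observe that randomisation helps there. Zhang et al. [17] and Zhou, Sugiyama and Suzuki [18] prove $\Omega(\epsilon^{-7/4})$ bounds for randomised first-order methods. From the latter two papers comes the device of keeping large quadratic blocks fixed while revealing their linear terms one at a time. Other borrowed techniques are identified where they are used.

The paper is organised as follows. Section 2 specifies the algorithm and the measure of cost. Section 3 constructs an objective that confronts ARC with a new, prescribed subproblem at each iteration. Section 4 chooses these subproblems and deduces the lower bounds, and §5 gives the upper bounds. Conclusions are drawn in §6.

## 2 Matrix-free implementations of ARC

### 2.1 The algorithmic framework

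We take $x_0=0$. Given positive constants $\Delta$, $\kappa_{\rm H}$ and $L$, we assume that $f\in C^2(\mathbb R^n)$ satisfies

$$\textbf{AF}\qquad f(0)-\inf f\le\Delta,\quad \|H(x)\|\le\kappa_{\rm H},\quad \|H(x)-H(y)\|\le L\|x-y\|\quad\text{for all }x,y. \tag{2.1}$$

As in [6, §5], the weights are kept above some $\sigma_{\min}>0$.

> **Algorithm 2.1: ARC.** Let $\gamma_2\ge\gamma_1>1$, $1>\eta_2\ge\eta_1>0$ and $\sigma_0\ge\sigma_{\min}$. For $k=0,1,\dots$, while $\|g_k\|>\epsilon$:
>
> 1. With $s_k^{\rm C}$ the minimizer of $m_k$ on the ray spanned by $-g_k$, find a step such that
> $$m_k(s_k)\le m_k(s_k^{\rm C}). \tag{2.2}$$
> 2. Evaluate $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-m_k(s_k)]$.
> 3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
> 4. Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k>\eta_2$ (*very successful*), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

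We call a step *admissible* if it satisfies (2.2), TC.s and

$$g_k^Ts_k+s_k^TH_ks_k+\sigma_k\|s_k\|^3=0,\qquad s_k^TH_ks_k+\sigma_k\|s_k\|^3\ge0. \tag{2.3}$$

ARC$_{(S)}$ is Algorithm 2.1 with admissible steps. Our lower bounds do not use (2.3), and they allow TC.s to be replaced by

$$\textbf{TC.}\boldsymbol\nu\qquad \|\nabla m_k(s_k)\|\le\min\left(1,\kappa\|s_k\|^{\alpha_1}\|g_k\|^{\alpha_2}\right)\|g_k\|, \tag{2.4}$$

where $\kappa>0$, $\alpha_1,\alpha_2\ge0$ and $\nu=\alpha_1/2+\alpha_2>0$. Both TC.s and the rule in [5] based on $\|g_k\|^{1/2}$ imply (2.4) with $\nu=1/2$.

### 2.2 The cost of an implementation

An *implementation* is any measurable rule, deterministic or randomised, for making the choices in Steps 1 and 4. It knows $n$, $\epsilon$ and the constants in AF, and it receives $f(x_k)$, $g_k$ and $f(x_k+s_k)$. During Step 1 of iteration $k$, it may request products $H_jv$ for any $j\le k$ and any $v$. It has no other access to $f$. Storage and arithmetic are free and exact.

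Its *cost* on $f$ is the number of products requested before $\|g_k\|\le\epsilon$. The cost is infinite if it fails to reach this accuracy or returns a step that violates the required conditions.

We shall need the following known results.

**Lemma 2.1.** [5, Theorem 3.1], [6, Lemmas 4.1, 4.2, 5.1 and Corollary 5.3]

i) Let $s_k$ globally minimize $m_k$ over a subspace containing $g_k$. Then (2.2) and (2.3) hold, $\nabla m_k(s_k)$ is orthogonal to the subspace, and $H_k+\sigma_k\|s_k\|I$ is positive semidefinite on it. Also, $f(x_k)-m_k(s_k)\ge\sigma_k\|s_k\|^3/6$.

ii) Under AF, ARC$_{(S)}$ terminates in $\mathcal O(\epsilon^{-3/2})$ iterations, and $\sigma_k\le L_0$ for all $k$. The constants depend only on those of AF and of the algorithm.

## 3 An objective with a new subproblem at each iteration

Define

$$\varsigma=\frac{\sigma_{\min}}{\sigma_0},\quad M=\frac{700}{\varsigma^2},\quad \delta=\sqrt{\frac{\epsilon}{\sigma_0}},\quad N=\left\lfloor\frac{\Delta}{M\sigma_0\delta^3}\right\rfloor-2,\quad p=\left\lfloor\sqrt{\frac{\kappa_{\rm H}}{66\sigma_0\delta}}\right\rfloor,$$

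and

$$\tau=\kappa\left(\frac{25\delta}{\varsigma}\right)^{\alpha_1}\left(\frac{129\epsilon}{\varsigma}\right)^{\alpha_2}\frac{129}{\varsigma}.$$

Then

$$N=\Theta(\epsilon^{-3/2}),\qquad p=\Theta(\epsilon^{-1/4}),\qquad \tau=\Theta(\epsilon^{\nu}). \tag{3.1}$$

In §3 and §4, $\epsilon$ is small enough that $N,p\ge1$ and $\tau\le1/400$.

Suppose we are given symmetric $d\times d$ matrices $A_i$ and vectors $b_i$ such that

$$0\preceq A_i\preceq33p^2I,\qquad\|b_i\|\le\tfrac14,\qquad i=0,\dots,N-1, \tag{3.2}$$

and write $\bar A_i=A_i+8I$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Fix also a smooth function $h\le1$ that equals $u$ for $u\le0$ and is constant for $u\ge1$. For $X=(u,Y^0,\dots,Y^{N-1})\in\mathbb R^{1+Nd}$, let

$$\begin{aligned}F(X)={}&-M\,[N+h(u-N)]+\tfrac12\sum_i (Y^i)^T\bar A_iY^i\\&+\sum_i\chi(u-i)\Big[25(u-i-1)^2+M(u-i)+\chi(\|Y^i\|)\big(b_i^TY^i-8\|Y^i\|^2\big)\Big].\end{aligned}$$

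Our objective is

$$f(x)=\sigma_0\delta^3F(x/\delta). \tag{3.3}$$

The variable $u$ will advance by about one per iteration, and it selects the block that has a linear term and negative curvature. If $0\le k<N$, $|u-k|\le\frac14$ and $\|Y^k\|\le\frac14$, then $F$ equals the quadratic

$$Q_k(X)=25(u-k-1)^2-Mk+\tfrac12\sum_i(Y^i)^T\bar A_iY^i+b_k^TY^k-8\|Y^k\|^2. \tag{3.4}$$

We first check that $f$ belongs to the problem class.

**Lemma 3.1.** There is a constant $L_*$, depending only on $\sigma_0$ and $\sigma_{\min}$, such that (3.3) satisfies AF whenever (3.2) holds, $L\ge L_*$ and $\epsilon$ is sufficiently small.

**Proof.** The terms of the last sum in $F$ have disjoint supports. The first three derivatives of $\|Y\|$ are bounded on $\|Y\|\ge\frac14$, independently of the dimension. Hence, for an absolute constant $c_0$, we have $\|\nabla^2F\|\le33p^2+c_0M$, and $\nabla^2F$ has Lipschitz constant $c_0M$.

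It follows that $H$ has Lipschitz constant $L_*=c_0M\sigma_0$, and that $\|H\|\le\sigma_0\delta(33p^2+c_0M)\le\kappa_{\rm H}$ for small $\epsilon$. Finally, $F(0)=25$ and $F\ge-M(N+1)-M/3-1$. Thus $f(0)-\inf f\le\sigma_0\delta^3M(N+2)\le\Delta$. □

We say that a vector $y$ *resolves* the pair $(A,b)$ if $\|y\|\le9/\varsigma$ and there is $\xi\in[-1,8]$ such that

$$\|b+(A-\xi I)y\|\le4\tau,\qquad\text{and either }\ \xi\ge2\ \text{ or }\ \|y\|\ge1. \tag{3.5}$$

The next lemma shows that ARC must resolve each of the $N$ pairs in turn. We write $X_k=x_k/\delta$ and $S_k=s_k/\delta$.

**Lemma 3.2.** Apply Algorithm 2.1 to (3.3), with steps that satisfy TC.$\nu$. Then, for $k=0,\dots,N-1$, we have $\|g_k\|>\epsilon$, $F=Q_k$ near $X_k$, and the block $S_k^k$ resolves $(A_k,b_k)$. Iterations $0,\dots,N-2$ are very successful.

**Proof.** Let $X_k=(u,Y^0,\dots,Y^{N-1})$, $S=S_k$ and $\hat\sigma=\sigma_k/\sigma_0$. We show by induction that $\hat\sigma\in[\varsigma,1]$ and

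$$|u-k|\le\tfrac15,\qquad\|(\bar A_iY^i)_{i\ge k}\|\le3\tau,\qquad\|(\bar A_iY^i)_{i<k}\|\le68/\hat\sigma. \tag{3.6}$$

This is clear for $k=0$, so assume that it holds at iteration $k$.

*The residual.* We have $\|Y^k\|\le3\tau/8$, so $F=Q_k$ near $X_k$. Also $\|(A_k-8I)Y^k\|\le\|\bar A_kY^k\|\le3\tau$. Hence $40\le\|\nabla F(X_k)\|\le129/\varsigma$, and $g_k=\epsilon\nabla F(X_k)$ has norm larger than $\epsilon$. Put $\lambda=\hat\sigma\|S\|$ and

$$R=\nabla m_k(s_k)/\epsilon=\nabla F(X_k)+(\nabla^2F(X_k)+\lambda I)S.$$

Since $\nabla^2F(X_k)\succeq-8I$ and $\|R\|\le\|\nabla F(X_k)\|$, we obtain $(\varsigma\|S\|-8)\|S\|\le258/\varsigma$. Thus $\|S\|\le25/\varsigma$, and (2.4) gives $\|R\|\le\tau$. The components of $R$ are

$$\begin{aligned}R^u&=50(u-k-1)+(50+\lambda)S^u,\\ R^i&=\bar A_iY^i+(\bar A_i+\lambda I)S^i\qquad(i\ne k),\\ R^k&=b_k+(A_k-8I)Y^k+(A_k+(\lambda-8)I)S^k.\end{aligned} \tag{3.7}$$

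*The block $S^k$.* The last equation yields the first condition in (3.5) with $\xi=8-\lambda$. The other two yield

$$|S^u|\le\tfrac54,\qquad\|(S^i)_{i>k}\|\le\tfrac\tau2,\qquad\|(S^i)_{i<k}\|\le\frac{69}{\hat\sigma(8+\lambda)}.$$

If $\xi<2$, then $\lambda>6$ and $\|S\|>6/\hat\sigma$, so that

$$\|S^k\|^2\ge(36-25)/\hat\sigma^2-\tfrac{25}{16}-\tfrac{\tau^2}4\ge9.$$

If moreover $\lambda>8$, then $3(\lambda-8)\le\|b_k\|+4\tau\le\frac12$. In all cases, therefore, $\lambda\le49/6$ and $\|S\|\le49/(6\varsigma)$. Thus $S^k$ resolves $(A_k,b_k)$.

*The trial point.* Let $k\le N-2$ and $X_+=X_k+S$. From (3.7),

$$|u_+-k-1|=\frac{|R^u-\lambda(k+1-u)|}{50+\lambda}\le\frac15.$$

For $i>k$, we have

$$\bar A_iY_+^i=\lambda(\bar A_i+\lambda I)^{-1}\bar A_iY^i+\bar A_i(\bar A_i+\lambda I)^{-1}R^i.$$

These vectors have joint norm at most $\frac23\cdot3\tau+\tau=3\tau$. For $i<k$ we have $\bar A_iY^i_+=R^i-\lambda S^i$, while

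$$\bar A_kY_+^k=R^k-b_k+16Y^k+(16-\lambda)S^k.$$

Consequently,

$$\|(\bar A_iY_+^i)_{i\le k}\|\le7\tau+\tfrac14+\max(\lambda,16-\lambda)\,\lambda/\hat\sigma\le68/\hat\sigma.$$

*Acceptance.* These estimates show that $F(X_+)=Q_{k+1}(X_+)$. Since $\|Y_+^k\|\le9/\varsigma$,

$$Q_{k+1}(X_+)-Q_k(X_+)\le35-M+1+\frac{9}{4\varsigma}+\frac{648}{\varsigma^2}<0.$$

Hence $f(x_k+s_k)\le m_k(s_k)$. Also $m_k(s_k)<f(x_k)$, by (2.2) and $g_k\neq0$. Therefore $\rho_k\ge1$, $X_{k+1}=X_+$ and $\sigma_{k+1}\le\sigma_k$, which proves (3.6) at iteration $k+1$. □

**The information available to an implementation.** Let a *query* be a block vector $(v^i)_i$, answered by $(A_iv^i)_i$. By Lemma 3.2 and (3.4), the first $N$ iterations of any run of finite cost can be simulated as follows. Iteration $k$ begins with one query at the $Y$-part of $X_k$, after which $b_k$ is disclosed. These data determine $f(x_k)$ and $g_k$. Each product $H_jv$ is then obtained from one query. Note that every $A_i$ can be queried from the start of the run.

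## 4 Lower bounds on the number of products

In this section $\mu=8p^2$, and $e_1,\dots,e_T$ are the coordinate vectors of $\mathbb R^T$. Both examples use a tridiagonal $T\times T$ matrix $J$ and the vector

$$c=\frac\beta p\,(e_1+\dots+e_p). \tag{4.1}$$

They differ in the choice of $T$, $\beta$ and $J$.

### 4.1 Deterministic implementations

Let

$$T=\left\lfloor\frac p{200\tau}\right\rfloor,\qquad\beta=65\tau\sqrt T,\qquad J=\mu\operatorname{tridiag}(-1,2,-1)+\operatorname{diag}(V_j),\quad V_j=1-\frac jT.$$

Then $T\ge2p$, $0\preceq J\preceq33p^2I$ and $\|c\|\le65\sqrt{\tau/200}\le\frac14$.

The following lemma shows that an accurate solution must involve the last coordinate. The second part of its proof is a discrete form of the classical positive-commutator argument for a linear potential.

**Lemma 4.1.** Let $y\in\mathbb R^T$ with $y_T=0$, and let $\xi\in[-1,8]$. If $\xi\ge2$ or $\|y\|\ge\frac12$, then $r=c+(J-\xi I)y$ satisfies $\|r\|>4\tau$.

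**Proof.** A prime denotes a forward difference, as in $y_j'=y_{j+1}-y_j$.

*Case $\xi\ge2$.* The numbers $w_j=(\xi-V_j)/\mu$ increase with $j$ and lie in $[1/\mu,1/p^2]$. Define $\psi_0=0$, $\psi_1=1$ and

$$\psi_j'=\psi_{j-1}'-w_j\psi_j,\qquad1\le j<T.$$

Only the last entry of $(J-\xi I)\psi$ can be nonzero, and so $r^T\psi=c^T\psi$. The recurrence gives

$$G_j\stackrel{\rm def}{=}\frac{(\psi_j')^2}{w_j}+\psi_j\psi_{j+1}=\frac{(\psi'_{j-1})^2}{w_j}+\psi_{j-1}\psi_j.$$

Thus $G_j$ is nonincreasing, and $G_1=1/w_1\le\mu$. Since $\psi_j^2+\psi_{j+1}^2\le2G_j$, we obtain $\|\psi\|\le4p\sqrt T$.

Induction on $\psi_j'=1-\sum_{i\le j}w_i\psi_i$ shows that $\psi_j'\in[\frac12,1]$ for $j<p$. Hence $\psi_j\ge j/2$ for $j\le p$, and $c^T\psi\ge\beta p/4$. It follows that $\|r\|\ge\beta/(16\sqrt T)>4\tau$.

*Case $\xi<2$ and $\|y\|\ge\frac12$.* Suppose that $\|r\|\le4\tau$. Set $y_0=y_{T+1}=0$, so that

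$$r_j-c_j=\mu(y'_{j-1}-y'_j)+(V_j-\xi)y_j,\qquad 1\le j\le T. \tag{4.2}$$

Multiply (4.2) by $y_j$ and sum. As $\|r-c\|\le\frac12\le\|y\|$, this gives $\mu\|y'\|^2\le3\|y\|^2$. In particular,

$$\sum_jy_jy_{j+1}=\|y\|^2-\tfrac12\|y'\|^2\ge\tfrac12\|y\|^2.$$

Next multiply (4.2) by $y'_{j-1}+y'_j=y_{j+1}-y_{j-1}$ and sum. We obtain

$$\mu(y_0')^2+\frac1T\sum_jy_jy_{j+1}=\sum_j(r_j-c_j)(y'_{j-1}+y'_j)\le\frac{5\tau\|y\|}p+2\beta D, \tag{4.3}$$

where $D=\max_{0\le j\le p}|y_j'|$.

For $j\le p$, we have $|y_j|\le jD$ and $|V_j-\xi|\le2$. Also $\sum_{j\le p}|r_j-c_j|\le4\tau\sqrt p+\beta\le2\beta$. Partial sums of (4.2) therefore give $D\le|y_0'|+2\beta/\mu+D/4$, whence

$$2\beta D\le\frac83\beta|y_0'|+\frac{16\beta^2}{3\mu}\le\mu(y_0')^2+\frac{\beta^2}{p^2}.$$

Substituting in (4.3) and multiplying by $T/\|y\|^2$, we arrive at

$$\frac12\le10\,\frac{\tau T}p+16900\left(\frac{\tau T}p\right)^2\le0.4725,$$

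a contradiction. □

We now hide $J$ in each block by means of the resisting oracle of Nemirovski and Yudin [14].

**Theorem 4.2.** Let $\Delta,\kappa_{\rm H}>0$ and $L\ge L_*$. There is $\kappa_{\rm d}>0$ with the following property for all sufficiently small $\epsilon$. Every deterministic implementation of Algorithm 2.1 with TC.$\nu$ has cost at least

$$\kappa_{\rm d}\,\epsilon^{-7/4-\nu}$$

on some $f$ that satisfies AF and has dimension polynomial in $1/\epsilon$. For ARC$_{(S)}$, this bound is $\kappa_{\rm d}\epsilon^{-9/4}$.

**Proof.** Let $P=N(T-p)$ and $d=P+N+T+1$. We take

$$A_i=9I+U_i(J-9I)U_i^T,\qquad b_i=U_ic,$$

where $U_i\in\mathbb R^{d\times T}$ has orthonormal columns. Then (3.2) holds.

The columns are created during the simulation described in §3. Each new column of $U_i$ is chosen orthogonal to its predecessors and to the $i$th block of every query so far, including one that awaits its answer. The value of $d$ leaves room for this. The first $p$ columns of $U_k$ are created when $b_k$ is disclosed. One more is created before each product of iteration $k$ is answered, until $U_k$ is complete. Because $J$ is tridiagonal, each answer depends only on columns that already exist.

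We stop once $P$ products have been answered, or as soon as a step $s_k$ is returned while $U_k$ is incomplete. If the implementation keeps running, one of these events occurs within $N$ iterations. We then complete all the $U_i$ by the same rule, treating the step as a query in the second case. This defines $f$, which satisfies AF by Lemma 3.1.

Suppose that the cost on $f$ is finite, so that the run agrees with the simulation. In the second case, Lemma 3.2 shows that $y=S_k^k$ resolves $(A_k,b_k)$. The vector $\hat y=U_k^Ty$ then satisfies

$$\hat y_T=0,\qquad \|c+(J-\xi I)\hat y\|\le4\tau,\qquad (9-\xi)\|y-U_k\hat y\|\le4\tau.$$

The last inequality gives $\|\hat y\|\ge\frac12$ when $\xi<2$, and Lemma 4.1 is contradicted. Hence the cost is at least $P\ge NT/2$, and (3.1) completes the proof. □

### 4.2 Randomised implementations

A randomised solver can compute the leftmost eigenvectors of every block in advance. The difficulty must therefore come from $b_k$. We now take

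$$T=\left\lfloor\frac p{3\sqrt\tau}\right\rfloor,\qquad\beta=20\tau\sqrt T,\qquad J=\mu\left[\operatorname{tridiag}(-1,2,-1)-e_1e_1^T-e_Te_T^T\right].$$

Then $T\ge6p$, $0\preceq J\preceq32p^2I$ and $\|c\|\le12\tau^{3/4}\le\frac14$.

**Lemma 4.3.** Suppose that $A\succeq0$, $U^TU=I$, $AU=UJ$ and $b=Uc$. If $y$ resolves $(A,b)$, then $|y^TUe_T|\ge\tau/\mu$.

**Proof.** Let $r=b+(A-\xi I)y$ be the residual in (3.5), and put $\zeta=\mu/T^2\ge72\tau$. The eigenvalues of $J$ are

$$4\mu\sin^2\frac{\pi l}{2T}\ge4l^2\zeta,\qquad 0\le l<T.$$

The entries of its unit eigenvectors are at most $\sqrt{2/T}$ in modulus. Hence

$$\|(J+\zeta I)^{-1}c\|^2\le\frac{2\beta^2}{T\zeta^2}\sum_{l\ge0}(1+4l^2)^{-2}\le\left(\frac{29\tau}\zeta\right)^2.$$

If $\xi<-\zeta$, then $\|y\|=\|(A-\xi I)^{-1}(r-b)\|\le33\tau/\zeta<1$, contrary to (3.5). Thus $\xi\in[-\zeta,8]$.

If $\xi\ge0$, write $\xi=4\mu\sin^2(\theta/2)$ with $0\le\theta\le\pi/(3p)$, and set $\psi_j=\cos((j-\frac12)\theta)$. If $\xi<0$, write $\xi=-4\mu\sinh^2(\theta/2)$ with $0<\theta\le1/T$, and set $\psi_j=\cosh((j-\frac12)\theta)$. In both cases,

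$$\psi_j\ge\tfrac12\ \ (j\le p),\qquad\|\psi\|\le2\sqrt T,\qquad(J-\xi I)\psi=\mu(\psi_{T+1}-\psi_T)e_T,$$

and $|\psi_{T+1}-\psi_T|\le2$. Therefore

$$8\tau\sqrt T\ge r^TU\psi\ge10\tau\sqrt T-2\mu|y^TUe_T|,$$

which gives the result. □

To hide $Ue_T$, let $d=T\ell$ and write $v\in\mathbb R^d$ as $(v_1,\dots,v_T)$ with $v_j\in\mathbb R^\ell$. Draw independent Haar-distributed orthogonal matrices $O_2,\dots,O_T$, and an independent uniform unit vector $z_p$. Define $z_1,\dots,z_T$ by the relations $z_j=O_jz_{j-1}$. Set

$$(Av)_j=J_{jj}v_j-\mu O_jv_{j-1}-\mu O_{j+1}^Tv_{j+1},\qquad b=Uc, \tag{4.4}$$

where out-of-range terms are omitted, and $Ue_j$ has $z_j$ in position $j$ and zeros elsewhere. Then $AU=UJ$. Also $A$ is orthogonally similar to $J\otimes I$, so (3.2) holds.

The next lemma is a continuous analogue of the round-by-round arguments for pointer chasing [15]. Its use of the residual randomness of a Haar matrix is standard; see, for instance, [10, §3.1]. We write $\Pi_E$ for the orthogonal projector onto $E$.

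**Lemma 4.4.** Suppose that a deterministic procedure makes adaptive queries to the matrix in (4.4), is then given $b$, and makes $T-p$ further queries. Suppose also that it makes at most $P'\le\ell/4$ queries in all. Let $E$ be the span of their last components $v_T$. Then

$$\mathbb E\|\Pi_Ez_T\|^2\le4P'T/\ell.$$

**Proof.** Let $\mathcal V_i$ consist of the queries made before $b$ is given, together with the first $i$ made afterwards. For $0\le i<T-p$, put

$$E_i=\operatorname{span}\{v_{p+i},\ O_{p+i+1}^Tv_{p+i+1}:\ v\in\mathcal V_i\},$$

and put $E_{T-p}=E$. These spaces have dimension at most $2P'$. Let $a_i=\mathbb E\|\Pi_{E_i}z_{p+i}\|^2$. Since $E_0$ is independent of $z_p$, we have $a_0\le2P'/\ell$.

Fix $i<T-p$ and let $j=p+i+1$. Condition on $z_p$, on all $O_l$ with $l\ne j$, and on the vectors $O_jv_{j-1}$ and $O_j^Tv_j$ for $v\in\mathcal V_i$. These data determine $b$, $z_{j-1}$, $E_i$, the restriction of $O_j$ to $E_i$, and the next query. They therefore determine $E_{i+1}$.

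The data are unchanged if $O_j$ is multiplied on the right by an orthogonal matrix that fixes $E_i$ pointwise. Conditionally, $O_j$ is thus a uniformly distributed isometry from $E_i^\perp$ to $(O_jE_i)^\perp$. In the decomposition

$$z_j=O_j\Pi_{E_i}z_{j-1}+O_j(I-\Pi_{E_i})z_{j-1},$$

the first term is fixed. The second is uniform on a centred sphere of radius at most one, in a space of dimension at least $\ell-2P'$. After projecting on $E_{i+1}$ and squaring, the cross term has mean zero. Hence

$$a_{i+1}\le a_i+\frac{2P'}{\ell-2P'}\le a_i+\frac{4P'}\ell.$$

Summing over $i$ proves the lemma. □

Combining the last two lemmas with Lemma 3.2 gives our second lower bound.

**Theorem 4.5.** Let $\Delta,\kappa_{\rm H}>0$ and $L\ge L_*$. There is $\kappa_{\rm r}>0$ with the following property for all sufficiently small $\epsilon$. For every randomised implementation of Algorithm 2.1 with TC.$\nu$, there is an $f$ that satisfies AF, has dimension polynomial in $1/\epsilon$, and on which the cost is at least

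$$\kappa_{\rm r}\,\epsilon^{-7/4-\nu/2}$$

with probability at least $1-\epsilon$. For ARC$_{(S)}$, this bound is $\kappa_{\rm r}\epsilon^{-2}$.

**Proof.** Let

$$P=N(T-p),\qquad P'=P+N+T,\qquad\ell=\left\lceil\frac{4P'TN}\epsilon\left(\frac{9\mu}{\varsigma\tau}\right)^2\right\rceil,$$

and draw the pairs $(A_i,b_i)$ independently from (4.4). If the cost is less than $P$, Lemma 3.2 shows that some iteration $k<N$ resolves $(A_k,b_k)$ with fewer than $T-p$ products.

Fix $k$, the random choices of the implementation, and all pairs other than $(A_k,b_k)$. Run the simulation of §3, cutting it off if it reaches $P$ products in all, or $T-p$ products in iteration $k$. If it returns $s_k$ before then, make $S_k^k$ the next query. After padding with zero queries, this is a procedure as in Lemma 4.4.

If $S_k^k$ is returned in time and resolves $(A_k,b_k)$, then Lemma 4.3 gives $\tau/\mu\le(9/\varsigma)\|\Pi_Ez_T\|$. By Lemma 4.4 and Markov's inequality, this has probability at most $\epsilon/N$.

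Summing over $k$, the cost is less than $P$ with probability at most $\epsilon$. By Fubini's theorem, the same is true for some fixed choice of the pairs. The result follows from Lemma 3.1, (3.1) and $P\ge NT/2$. □

## 5 Upper bounds for the ARC$_{(S)}$ algorithm

We now assume AF, with no restriction on $L$. We drop the index $k$ and the constant term of the model. Before termination, $\epsilon<\|g\|\le\sqrt{2\kappa_{\rm H}\Delta}$ and $\sigma\in[\sigma_{\min},L_0]$.

The letter $C$ denotes positive constants that depend only on those of AF and of the algorithm. In particular, $m(s)\le0$ implies $\|s\|\le C$. We set

$$w=\omega\epsilon,$$

where $\omega\in(0,1)$ is a sufficiently small constant, on which $C$ does not depend. Once all constants are fixed, $\epsilon$ is taken sufficiently small.

### 5.1 Computing a step from an estimate of the leftmost eigenvalue

An approximate eigenvector is combined with a polynomial iteration in [2, §2] to obtain a small error in the model value. Here we need a small gradient, and we need (2.2) and (2.3) to hold exactly. The lemma applies to any symmetric $H$ with $\|H\|\le\kappa_{\rm H}$.

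**Lemma 5.1.** Let $\Lambda\ge0$ and $H\succeq-(\Lambda+w)I$. If $\Lambda>0$, let $v$ be a unit vector with $v^THv=-\Lambda$; otherwise let $v=0$. Then an admissible step lies in the span of the vectors $H^jg$ and $H^jv$ with

$$j\le D_\epsilon=\mathcal O(\epsilon^{-1/2}|\log\epsilon|),$$

and can be computed with $\mathcal O(D_\epsilon)$ products. If $\Lambda\ge\sqrt\epsilon$, this step decreases the model by at least $\Lambda^3/(8\sigma^2)$.

**Proof.** *Step 1: a starting point.* Write $s^{\rm C}=-\alpha g$. Then $1/\alpha=g^THg/\|g\|^2+\sigma\|s^{\rm C}\|$ and $\|s^{\rm C}\|\le C$, so $1/C\le\alpha\le C/\epsilon$. The Hessian of $m$ is bounded on bounded sets. A gradient step from $s^{\rm C}$, with a small constant stepsize, therefore gives a point $s_1=\pi(H)g$ such that

$$m(s_1)\le m(s^{\rm C})-\|\nabla m(s^{\rm C})\|^2/C. \tag{5.1}$$

Here $\pi$ is affine, and $|\pi|\le C/\epsilon\le1/(8w)$ on the spectrum of $H$. Put $s_2=s_1\pm\epsilon^5v$, with a sign to be chosen below.

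*Step 2: a polynomial filter.* Let

$$\lambda_-=\max(0,\Lambda-2w),\qquad\lambda_+=\kappa_{\rm H}+1+L_0\big(2\sqrt{2\kappa_{\rm H}\Delta}+1\big),\qquad K=\lambda_++\kappa_{\rm H}.$$

For $\lambda\in[\lambda_-,\lambda_+]$, the spectrum of $Z=H+\lambda I$ lies in $[-3w,K]$. With $\mathcal T_D$ the Chebyshev polynomial of degree $D$, define the polynomials

$$q(z)=\frac{\mathcal T_D(1+(w-z)/K)}{\mathcal T_D(1+w/K)},\qquad\varphi(z)=\frac{1-q(z)}z.$$

The ratio $\mathcal T_D'/\mathcal T_D$ decreases on $[1,\infty)$, and equals $D\tanh(D\theta)/\sinh\theta$ at $\cosh\theta$. Taking $D=\lceil Cw^{-1/2}|\log\epsilon|\rceil$ therefore ensures that $q>0$ and $-q'/q\ge7|\log\epsilon|/w$ on $[-3w,w]$. Since $q(0)=1$ and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, it follows that

$$q\ge\epsilon^{-7}\ \text{ on }[-3w,-w],\qquad|q|\le\epsilon^7\ \text{ on }[w,K],\qquad\varphi\ge\frac{\max(1,q)}{4w}\ \text{ on }[-3w,w]. \tag{5.2}$$

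Consider

$$s(\lambda)=s_2-\varphi(Z)(g+Zs_2)=q(Z)s_2-\varphi(Z)g.$$

At $\lambda_+$ we have $Z\succeq I$, and so $\sigma\|s(\lambda_+)\|\le L_0(2\|g\|+1)<\lambda_+$.

We claim that $\sigma\|s(\lambda_-)\|\ge\lambda_-$ for one choice of the sign. This is trivial if $\lambda_-=0$. Otherwise, at $\lambda_-$ we have $v^TZv=-2w$ and $Z\succeq-3wI$. At least half of $\|v\|^2$ is then carried by eigenvalues in $[-3w,-w]$. By the parallelogram law, one sign gives

$$\|s(\lambda_-)\|\ge\epsilon^5\|q(Z)v\|\ge\epsilon^{-2}/\sqrt2,$$

which proves the claim. By continuity, there is $\lambda\in[\lambda_-,\lambda_+]$ such that $s=s(\lambda)$ satisfies $\sigma\|s\|=\lambda$. We fix this value. Then

$$r\stackrel{\rm def}{=}\nabla m(s)=g+Zs=q(Z)(g+Zs_2).$$

*Step 3: the model value.* For all $x$,

$$m(x)=\mathcal L(x)+\frac\sigma6(\|x\|-\|s\|)^2(2\|x\|+\|s\|),\qquad\mathcal L(x)=g^Tx+\tfrac12x^TZx-\frac{\lambda^3}{6\sigma^2}. \tag{5.3}$$

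On $[-3w,K]$ we have $\varphi>0$ and $q>-1$. Thus

$$\mathcal L(s)-\mathcal L(s_2)=-\tfrac12(g+Zs_2)^T\varphi(Z)(I+q(Z))(g+Zs_2)\le0,$$

and so

$$m(s)\le m(s_2)\le m(s_1)+C\epsilon^5. \tag{5.4}$$

*Step 4: the residual.* Let $[\,\cdot\,]_i$ denote coordinates in an eigenbasis of $Z$, with eigenvalues $z_i$. If $z_i\le w$, then

$$[s]_i=-[g]_i/\Gamma_i\pm\epsilon^5q(z_i)[v]_i,\qquad\frac1{\Gamma_i}\stackrel{\rm def}{=}\varphi(z_i)-q(z_i)\pi(z_i-\lambda)\ge\frac{\max(1,q(z_i))}{8w}.$$

If $z_i>w$, put $\Gamma_i=z_i$. Then $[g]_i=-\Gamma_i[s]_i+[r]_i$, where $|[r]_i|\le\epsilon^7|[g+Zs_2]_i|$. With $\Gamma=\operatorname{diag}(\Gamma_i)$, we thus have

$$g=-\Gamma s+\zeta,\qquad r=(Z-\Gamma)s+\zeta,\qquad0\prec\Gamma\preceq KI,\qquad\|\zeta\|\le\epsilon^5.$$

In particular, $\|s\|\ge\epsilon/(2K)$ and $g^Ts\le-\|g-\zeta\|^2/K+C\epsilon^5$. The entries of $Z-\Gamma$ vanish where $z_i>w$, and are at most $11w$ in modulus elsewhere. Therefore

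$$g^Ts\le-\frac{\|g\|^2}{2K},\qquad\|r\|\le12w\|s\|,\qquad\|Zr\|\le3w\|r\|+K\epsilon^5. \tag{5.5}$$

If $\Lambda\ge\sqrt\epsilon$, then (5.5) and $\lambda\ge\Lambda-2w$ also give

$$-m(s)=-\tfrac12g^Ts-\tfrac12r^Ts+\tfrac16\lambda\|s\|^2\ge\frac{(\lambda-36w)\lambda^2}{6\sigma^2}\ge\frac{\Lambda^3}{7\sigma^2}. \tag{5.6}$$

*Step 5: the radial part of the residual.* We construct $\hat s$ such that

$$m(\hat s)\le m(s)+C\epsilon^5,\qquad\|\nabla m(\hat s)\|\le Cw\|\hat s\|,\qquad|\hat s^T\nabla m(\hat s)|\le Cw^2\|\hat s\|. \tag{5.7}$$

If $\lambda<24w$, then $\|s\|\le Cw$, and $\hat s=s$ suffices by (5.5).

Otherwise, let $d=-r/\lambda$ and $\hat s=s+d$. By (5.5), $\|d\|\le12w/\sigma\le\|s\|/2$ and $\|Zd\|\le Cw^2$. From (5.3) and (5.5),

$$m(\hat s)-m(s)\le\left(-\lambda+\tfrac32w+\tfrac23\lambda\right)\|d\|^2+C\epsilon^5\le C\epsilon^5.$$

The other two bounds in (5.7) follow from the identities

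$$\nabla m(\hat s)=r+Zd+\sigma(\|\hat s\|-\|s\|)\hat s,$$

$$\hat s^T\nabla m(\hat s)=\hat s^TZd+\sigma(\|\hat s\|-\|s\|)^2\left(\|\hat s\|+\tfrac12\|s\|\right)-\tfrac12\sigma\|s\|\|d\|^2.$$

In both cases $\|\hat s-s\|\le Cw$. For small $\omega$, (5.5) therefore gives $g^T\hat s\le-\|g\|^2/(4K)$.

*Step 6: rescaling.* Let $\bar s=\vartheta\hat s$ minimize $m$ on the ray through $\hat s$. Since $g^T\hat s<0$, we have $\vartheta>0$, and $\bar s$ satisfies (2.3). The equation in (2.3) implies

$$\hat s^T\nabla m(\hat s)=(1-\vartheta)\left(|g^T\hat s|/\vartheta+\sigma\|\hat s\|^3\right).$$

By (5.7), $|1-\vartheta|/\vartheta\le Cw^2\|\hat s\|/\|g\|^2\le C\omega^2$, so that $\vartheta\in[\frac23,2]$. It also follows that

$$|1-\vartheta|\,\|g\|\le Cw\|\hat s\|,\qquad|1-\vartheta|\,\sigma\|\hat s\|^2\le\|\nabla m(\hat s)\|.$$

Hence

$$\nabla m(\bar s)=\vartheta\nabla m(\hat s)+(1-\vartheta)g+\vartheta(\vartheta-1)\sigma\|\hat s\|\hat s$$

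has norm at most $Cw\|\bar s\|$. As $\|\bar s\|\le C$ and $\|g\|>\epsilon$, TC.s holds at $\bar s$ when $\omega$ is small.

We return $\bar s$ if $m(\bar s)\le m(s^{\rm C})$. Otherwise (5.1), (5.4) and (5.7) give $\|\nabla m(s^{\rm C})\|\le C\epsilon^{5/2}$, while the tolerance in TC.s at $s^{\rm C}$ is at least $\epsilon^2/C$. Then $s^{\rm C}$ is admissible, and we return it. In either case the model value is at most $m(s)+C\epsilon^5$, so (5.6) gives the stated decrease. The step involves only powers up to $D_\epsilon=D+2$. □

### 5.2 An optimal deterministic implementation

A deterministic solver may see its estimate of the leftmost eigenvalue keep falling. It must then use an approximate eigenvector from the interior of the spectrum. The next lemma supplies one, using a Jackson-type kernel.

**Lemma 5.2.** Let $B$ be symmetric with spectrum in $[-a,\kappa_{\rm H}]$, where $0\le a\le\kappa_{\rm H}$. Let $z$ be a unit vector with $z^TBz\le0$, and let $t\ge3$ be an integer. Then there is a polynomial $\phi$ of degree less than $t$ such that $v=\phi(B)z$ is a unit vector and $\theta=v^TBv$ satisfies

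$$\theta\le z^TBz+C\varrho,\qquad\|Bv-\theta v\|\le C\varrho,\qquad\text{where }\ \varrho=\frac{\sqrt a}t+\frac1{t^2}.$$

**Proof.** Let $l$ be the largest odd integer with $3l\le t$. Put $Y=[(B+aI)/(2\kappa_{\rm H})]^{1/2}$, whose spectrum lies in $[0,1]$, and $y_0=\|Yz\|$. Then $z^TYz\le y_0\le\sqrt{a/(2\kappa_{\rm H})}$.

For $i\in\mathbb Z$, let $P_i$ be the part of $\|z\|^2$ carried by the eigenvalues of $Y$ in

$$I_i=y_0+[i/l,(i+1)/l).$$

Choose $j$ to maximize $(1+\max(0,-i))^3P_i$ over $i$. Then

$$P_i\le(1+|i-j|)^3P_j\qquad\text{for all }i. \tag{5.8}$$

Moreover $j\le0$. Indeed, $j\ge1$ would imply

$$0\ge l(z^TYz-y_0)\ge\sum_iiP_i\ge P_j\Big(1-\sum_{i\ge1}\frac i{(1+i)^3}\Big)>0.$$

Pick an eigenvalue $y_1\in I_j$ of $Y$, and let $x_1=2\kappa_{\rm H}y_1^2-a$. Since $y_1\le y_0+1/l$, we have $x_1\le z^TBz+C\varrho$.

Define an even polynomial $\mathcal J$ of degree $6(l-1)$ by

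$$\mathcal J(2\sin\psi)=\left(\frac{\sin l\psi}{l\sin\psi}\right)^6.$$

Then $0\le\mathcal J(y)\le C(1+l|y|)^{-6}$ on $[-2,2]$, and $\mathcal J(y)\ge\frac12$ when $|y|\le1/l$. The polynomial $\mathcal J(y-y_1)+\mathcal J(y+y_1)$ is even. It is therefore a polynomial $\phi_0$, of degree at most $3(l-1)$, in $x=2\kappa_{\rm H}y^2-a$.

We have $\|\phi_0(B)z\|^2\ge P_j/4$. For $y\in I_i\cap[0,1]$,

$$0\le\phi_0(x)\le C(1+|i-j|)^{-6},\qquad|x-x_1|=2\kappa_{\rm H}|y^2-y_1^2|\le C\varrho(1+|i-j|)^2.$$

Together with (5.8), these bounds give

$$\|(B-x_1I)\phi_0(B)z\|^2\le C\varrho^2P_j\sum_i(1+|i-j|)^{-5}.$$

Normalising $\phi_0(B)z$ yields $v$ with $\|(B-x_1I)v\|\le C\varrho$. This norm bounds both $|\theta-x_1|$ and $\|Bv-\theta v\|$. □

Let $T_j$ be the tridiagonal matrix obtained after $j$ Lanczos steps on $H$, started from $g$. These steps use $j$ products. Put

$$\Lambda_j=\max(0,-\lambda_{\min}(T_j)),$$

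which is nondecreasing in $j$. If the process breaks down, $\Lambda_j$ is kept constant from then on. We identify vectors of the Krylov space with their Lanczos coordinates.

Fix a constant $c_1$ so large that $C\varrho\le w/4$ in Lemma 5.2 whenever $t\ge c_1\max(\sqrt a/\epsilon,\epsilon^{-3/4})$.

> **Algorithm 5.1: Choice of the Krylov space.** At each new iterate, start from $t=t_0=\lceil c_1\epsilon^{-3/4}\rceil$.
>
> 1. Extend the Lanczos process to $5t$ steps.
> 2. If it has broken down, or if $t\ge c_1\sqrt{\Lambda_{5t}}/\epsilon$, stop. Otherwise, double $t$ and return to Step 1.
>
> Keep the result for all iterations at this iterate.

The space obtained does not depend on $\sigma$. We show that it nevertheless contains a suitable step for every weight.

**Lemma 5.3.** Let $t$ be the final value in Algorithm 5.1, and let $\Lambda=\Lambda_{3t}$. For every $\sigma\in[\sigma_{\min},L_0]$, an admissible step can be computed without further products. If $\Lambda\ge\sqrt\epsilon$, it decreases the model by at least $\Lambda^3/(8\sigma^2)$.

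**Proof.** If the process has broken down, minimize $m$ globally over the invariant subspace found. By Lemma 2.1 i), $\nabla m(s)=0$ and $\sigma\|s\|\ge\Lambda$, and the claims follow. We may thus assume that there is no breakdown.

*Case $\Lambda_{4t}\le\Lambda+w$.* Apply Lemma 5.1 to $T_{4t}$ and $\|g\|e_1$. If $\Lambda>0$, take for $v$ the leftmost eigenvector of $T_{3t}$, extended by zeros. The resulting step involves only the first $3t+D_\epsilon<4t$ coordinates, on which $H$ acts as $T_{4t}$. It is therefore admissible for the full model, with the stated decrease.

*Case $\Lambda_{4t}>\Lambda+w$.* We use the decay bound of Demko, Moss and Smith [9]. For a symmetric tridiagonal $G$ with $\frac w2I\preceq G\preceq CI$, it gives

$$|(G^{-1})_{ij}|\le\frac Cw\exp\left(-|i-j|\sqrt w/C\right).$$

Since $t\ge c_1\epsilon^{-3/4}$, we obtain

$$|(G^{-1})_{ij}|\le\epsilon^{10}\qquad\text{when }|i-j|\ge t-1. \tag{5.9}$$

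Consider a unit leftmost eigenvector of $T_{4t}$. Its first $3t$ entries solve a linear system with matrix $T_{3t}+\Lambda_{4t}I\succeq wI$. The right-hand side is a multiple of $e_{3t}$ of norm at most $\kappa_{\rm H}$. By (5.9) and $t=\mathcal O(1/\epsilon)$, the first $2t+1$ entries have joint norm at most $\epsilon^5$. Setting them to zero and normalising gives a vector $z$, supported on coordinates $2t+2,\dots,4t$, with

$$z^THz\le-\Lambda-\tfrac34w.$$

Apply Lemma 5.2 to $T_{5t}$ and $z$, with $a=\Lambda_{5t}$. This gives a unit vector $v$ supported on coordinates $t+3,\dots,5t-1$, such that

$$\theta=v^THv\le-\Lambda-\tfrac12w,\qquad\|Hv-\theta v\|\le\tfrac14w.$$

Let $s=x+\alpha v$ globally minimize $m$ over $\operatorname{span}\{e_1,\dots,e_t,v\}$, where $x$ is supported on the first $t$ coordinates. The support of $v$ ensures that $v^Tg=0$ and $v^THe_j=0$ for $j\le t$. By Lemma 2.1 i), $s$ satisfies (2.2) and (2.3). Furthermore, with $\lambda=\sigma\|s\|$,

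$$\lambda\ge-\theta\ge\Lambda+\tfrac12w,\qquad(T_t+\lambda I)x=-\|g\|e_1,\qquad(\theta+\lambda)\alpha=0.$$

The model thus decreases by at least $\Lambda^3/(6\sigma^2)$, and

$$\nabla m(s)=(T_{5t})_{t+1,t}\,x_t\,e_{t+1}+\alpha(Hv-\theta v).$$

Since $T_t+\lambda I\succeq\frac w2I$, (5.9) gives $|x_t|\le C\epsilon^{10}$. Also $|\alpha|\le\|s\|$ and $\|s\|\ge w/(2L_0)$. Hence $\|\nabla m(s)\|\le w\|s\|$, and TC.s holds. □

It remains to charge each long Lanczos run to the decrease that it produces.

**Theorem 5.4.** Let AF hold and let $\epsilon$ be sufficiently small. The deterministic implementation of ARC$_{(S)}$ given by Algorithm 5.1 and Lemma 5.3 has cost $\mathcal O(\epsilon^{-9/4})$. The bound is independent of $n$ and of the choices made in Step 4 of Algorithm 2.1.

**Proof.** At most $5t$ products are made at each distinct iterate. By Lemma 2.1 ii), the iterates with $t=t_0$ contribute $\mathcal O(\epsilon^{-3/2}t_0)=\mathcal O(\epsilon^{-9/4})$ products.

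If $t>t_0$, the test in Algorithm 5.1 failed at $t/2\ge t_0$. Hence

$$\Lambda=\Lambda_{3t}\ge\Lambda_{5t/2}>\left(\frac{\epsilon t}{2c_1}\right)^2\ge\sqrt\epsilon,$$

and so $t\le2c_1\sqrt\Lambda/\epsilon\le2c_1\epsilon^{-9/4}\Lambda^3$. By Lemma 5.3, the successful iteration that leaves this iterate reduces $f$ by at least $\eta_1\Lambda^3/(8L_0^2)$. The sum of $\Lambda^3$ over all such iterates is therefore at most $8L_0^2\Delta/\eta_1$. They too contribute $\mathcal O(\epsilon^{-9/4})$ products. □

### 5.3 A randomised implementation

With a random starting vector, the estimate required by Lemma 5.1 can be obtained directly.

**Theorem 5.5.** Let AF hold and let $\epsilon$ be sufficiently small. There is a randomised implementation of ARC$_{(S)}$ whose steps are always admissible and whose expected cost is $\mathcal O(\epsilon^{-2}\log(n/\epsilon))$.

**Proof.** At each iteration, run $\mathcal O(w^{-1/2}\log(n/\epsilon))$ Lanczos steps from a uniformly distributed unit vector. With probability at least $1-\epsilon$, this gives a unit vector $v$ with $v^THv\le\lambda_{\min}(H)+w$; see [12, Theorem 4.2], or [2, Lemma 3 and the proof of Corollary 2]. In this event, Lemma 5.1 applies with $\Lambda=\max(0,-v^THv)$.

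Attempt the construction of Lemma 5.1 and test its output for admissibility. If the attempt fails, use Algorithm 5.1 and Lemma 5.3, which need $\mathcal O(1/\epsilon)$ products. The expected cost of an iteration, given the past, is thus $\mathcal O(\epsilon^{-1/2}\log(n/\epsilon))$. Lemma 2.1 ii) completes the proof. □

## 6 Conclusions

For exact Hessians accessed through products at the iterates, and for $L\ge L_*$, the dimension-independent complexity of the best deterministic implementation of ARC$_{(S)}$ is $\Theta(\epsilon^{-9/4})$. In dimensions polynomial in $1/\epsilon$, randomisation lowers the exponent to $2$ and no further. The obstruction is the relative residual test itself, since the lower bounds place no restriction on the form of the solver or on the information it keeps.

To reach the exponent $7/4$, one must therefore change the conditions on the step, as in [3]. Our lower bounds do not apply to the later rule $\|\nabla m_k(s_k)\|=\mathcal O(\|s_k\|^2)$ of [1], which on our examples corresponds to the excluded value $\nu=0$. Nor do they apply when the approximate Hessian allowed in [6] may be chosen after the step, since a residual of that size can then be absorbed into the model.

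We have not determined whether the logarithm in Theorem 5.5 is necessary, or whether the lower bounds persist when $L$ is small compared with $\sigma_{\min}$. The solvers in §5 serve to establish the exponents, and we make no claim about their behaviour in floating-point arithmetic.
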